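# Dimension-Free Limits on Improving Relative Entropy Chance Constraints in Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) over a relative entropy ball of radius $r$ has been proposed as the cheapest way to meet a joint chance constraint with confidence $1-e^{-rS}$ from $S$ independent samples. Existing arguments for this fix the problem and let $S$ grow. We prove a finite-sample lower bound that is uniform over all measurable problems. Let the risk level be $\epsilon\le 1/2$ and let $0<r<-\log(1-\epsilon)$. Except with probability exponentially small in $rS$, any rule that has this confidence under every distribution costs at least the DRO value at radius $r/\kappa_\epsilon$. Here $\kappa_\epsilon\le 7/3$, and $\kappa_\epsilon<2.01$ for $\epsilon\le0.1$. The rule may be randomized or discontinuous, and the dimension is arbitrary. For $\epsilon<1/2$, radial DC networks that grow with $S$ show that the factor cannot be lowered to $1.05$. We also find the asymptotically largest true risk at which such a rule can operate on any problem, namely $1-(1-\epsilon)e^r$.

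## I. Introduction

In chance-constrained optimal power flow (CCOPF), an operator seeks the cheapest dispatch whose probability of violating any network limit is at most $\epsilon$. The law of the renewable forecast error is known only through samples. A reliable dispatch must therefore keep a safety margin, and this margin raises the generation cost.

Brock, Zhang, Lavaei and Sojoudi [1] set the margin with a relative entropy ball around the empirical distribution. They reduce the resulting problem to a mixed-integer program that discards a prescribed fraction of the samples. Their Theorem 2 asserts that no quasi-continuous rule with the same out-of-sample guarantee is cheaper. We ask how much of this optimality remains when the network is large.

The optimality of relative entropy goes back to Van Parys *et al.* [2], who considered predictions of an expected cost. It has been extended to other confidence regimes [3], smoothed ambiguity sets [4] and heavy tails [5]. These results hold the problem fixed as $S\to\infty$. They do not cover a network whose size is comparable to $S$ or larger.

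A second line of work concerns discarding itself. The bounds in [7], [8] control the risk of scenario solutions, but do not give the margin that every other method must pay. Luedtke and Ahmed [6] show that discarding *more* than a fraction $\epsilon$ of the samples gives, with high probability, a lower bound on the true optimal cost. Their bound holds in any dimension, but it certifies no positive margin.

Our contributions are as follows. They concern rules that meet the chance constraint with confidence $1-e^{-rS}$ under every distribution on the uncertainty set, where $0<r<-\log(1-\epsilon)$.

- For $\epsilon\le1/2$, such a rule is cheaper than the method of [1] at radius $r/\kappa_\epsilon$, roughly $r/2$, only with probability exponentially small in $rS$. The proof uses no convexity, continuity or bound on the dimension.
- For $\epsilon<1/2$, we construct growing radial networks on which a deterministic rule is cheaper than that method at radius $r/1.05$. Exact optimality therefore does not hold uniformly over networks.
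- We bound the true risk at which such a rule can operate, and approach the bound on the same family of networks. The margin in true risk can be of order $r$, whereas the relative entropy margin is of order $\sqrt r$.

Table I compares the available lower bounds.

**Table I. Lower bounds on the conservatism of data-driven rules**

| | single sample size | uniform over problems | arbitrary rules | positive margin |
|---|:-:|:-:|:-:|:-:|
| [6] | ✓ | ✓ | ✓ | ✗ |
| [1], [2], [3] | ✗ | ✗ | ✗ | ✓ |
| this work | ✓ | ✓ | ✓ | ✓ |

The main proof reveals the competitor's decision gradually through noisy observations. This idea comes from stochastic localization [9], [10] and the innovations method [11]. Related arguments connect entropy with suprema of random processes in [12], [13]. What we add is a sequence of observations that has the law of ordinary data and also defines a distribution under which the competitor fails.

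Section II states the general bounds. Section III gives the power networks, Section IV illustrates the margins, and Section V concludes. All proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for a standard basis vector, and $I(\cdot,\cdot)$ for relative entropy. Its binary form is $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. The symbol $\mathbb P^S$ denotes probability over $S$ independent samples from $\mathbb P$ and any randomization of the rule.

## II. Lower Bounds for Data-Driven Rules

Consider a cost $g:\mathbb R^d\to\mathbb R$ and constraints $h:\mathbb R^d\times\Xi\to\mathbb R^m$, where $\Xi\subset\mathbb R^n$. We make one standing assumption.

**Assumption 1.** The set $\Xi$ and the functions $g$ and $h$ are Borel measurable.

The violation set of a decision $x$ is
$$A_x=\{\xi\in\Xi:\ \max\nolimits_\ell h_\ell(x,\xi)>0\}.$$
Its *risk* is $\mathbb P_0(A_x)$, where $\mathbb P_0$ is the unknown distribution. The joint chance constraint asks for risk at most $\epsilon\in(0,1)$. We observe independent samples $\xi^1,\dots,\xi^S$ from $\mathbb P_0$, with empirical distribution $\hat{\mathbb P}_S$.

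**Definition 1.** A *rule* is a measurable, possibly randomized, map from the samples to a decision $\hat X\in\mathbb R^d$. It is *$r$-reliable*, for $r>0$, if
$$\mathbb P^S\big[\mathbb P(A_{\hat X})>\epsilon\big]\le e^{-rS}\quad\text{for every distribution }\mathbb P\text{ on }\Xi. \tag{1}$$

The optimal cost when at most a fraction $b$ of the samples is discarded is
$$J(b)=\inf\{g(x):\ \hat{\mathbb P}_S(A_x)\le b\}.$$
Put $\bar r=-\log(1-\epsilon)$. For $0<r<\bar r$, let $a_r\in(0,\epsilon)$ solve $\mathrm{kl}(a_r,\epsilon)=r$.

The method of [1] requires $\mathbb P(A_x)\le\epsilon$ whenever $I(\hat{\mathbb P}_S,\mathbb P)\le r$. This is equivalent to $\hat{\mathbb P}_S(A_x)\le a_r$. Indeed, $I(\hat{\mathbb P}_S,\mathbb P)\ge\mathrm{kl}(\hat{\mathbb P}_S(A_x),\mathbb P(A_x))$. Equality is obtained by rescaling $\hat{\mathbb P}_S$ on $A_x$ and its complement, or by adding an atom if $A_x$ is nonempty and contains no sample. Thus **the DRO value at radius $r$ is $J(a_r)$**.

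**Remark 1.** The guarantee displayed in [1] averages the risk over the data, and is derived there from an asymptotic form of (1). The averaged guarantee is too weak to force a fixed margin. For $\min\{x:\xi\le x\}$, the order statistic of rank $\lceil(1-\epsilon)(S+1)\rceil$ has expected risk at most $\epsilon$ [14]. For atomless $\mathbb P_0$, any fixed $r$ and large $S$, it is almost surely below $J(a_r)$. We therefore compare rules under (1).

For $0<a<\epsilon$, define
$$R(a)=2\Big[\epsilon-a-a\log\frac\epsilon a\Big]+\frac{(\epsilon-a)^2}{1-\epsilon}.$$
Our main result is the following.

**Theorem 1.** *Let $0<a<\epsilon<1$ and $\delta>0$ satisfy*
$$\Big(1-\frac{13}{\delta^2S}\Big)\,r\ \ge\ R(a)+5\delta^2. \tag{2}$$
*Then, for every $r$-reliable rule and every $\mathbb P_0$,*
$$\mathbb P_0^S\big[g(\hat X)<J(a+2\delta)\big]\le 2e^{-2\delta^2S}.$$

The function $R(a)$ is only slightly larger than $2\,\mathrm{kl}(a,\epsilon)$. This gives a statement in terms of the radius.

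**Corollary 2.** *Let $0<\epsilon\le1/2$ and*
$$\kappa_\epsilon=2+\frac{2\epsilon^2}{3(1-\epsilon)}.$$
*There is a constant $c_\epsilon>0$, depending only on $\epsilon$, such that*
$$\mathbb P_0^S\big[g(\hat X)<J(a_{r/\kappa_\epsilon})\big]\le 2e^{-c_\epsilon rS}$$
*for every $S$, every $r\in(0,\bar r)$, every $r$-reliable rule and every $\mathbb P_0$.*

The problem may change with $S$. The rule may even be designed with knowledge of $\mathbb P_0$, provided that it satisfies (1).

**Remark 2.** Corollary 2 is a lower bound on cost. It does not say that the DRO solution is itself reliable. That requires control of the complexity of the problem, as in [7], [8].

A natural approach to Corollary 2 would be to show that a reliable decision has risk at most about $a_{r/\kappa_\epsilon}$. We will see that this is false. The correct bound on the risk is as follows.

**Theorem 3.** *For every $r$-reliable rule, every $\mathbb P_0$ and every $\alpha\in(0,\epsilon)$,*
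$$\mathbb P_0^S\big[\mathbb P_0(A_{\hat X})\ge\alpha\big]\le\frac1\alpha\Big(e^{-r}\,\frac{1-\alpha}{1-\epsilon}\Big)^S.$$

For fixed $r\in(0,\bar r)$, the risk is therefore asymptotically at most
$$\alpha_r=1-(1-\epsilon)e^r.$$
As $r\to0$ we have $\epsilon-\alpha_r\sim(1-\epsilon)r$, while $\epsilon-a_r\sim\sqrt{2\epsilon(1-\epsilon)r}$.

## III. Chance-Constrained Optimal Power Flow

The results of Section II apply to DC models, and to AC models with a measurable response to forecast errors. Deterministic constraints can be included in $h$. We now show that a simple DC network already limits how far these results can be strengthened.

### A. A radial network

The *star network* has a hub and $n$ leaves.

- The hub generator has range $[0,n+1]$, marginal cost $1$ and participation factor $1$.
- Each leaf has load $2$ and a renewable plant with forecast output $1$.
- Leaf $i$ also has a generator with output $x_i\in[0,1]$, marginal cost $2$ and participation factor $0$.
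- Each leaf is joined to the hub by a line of capacity $1$.

At most one renewable plant loses its output at a time, so $\Xi=\{0,-\mathbf e_1,\dots,-\mathbf e_n\}$. The flow to leaf $i$ is $1-x_i-\xi_i$. For $x\in[0,1]^n$ the hub limits always hold, and
$$g(x)=n+\sum_i x_i,\qquad A_x=\{-\mathbf e_i:\ x_i<1\}.$$
This linear problem satisfies Assumption 1 of [1].

To *leave $U\subset[n]$ uncovered* means to set $x_i=0$ on $U$ and $x_i=1$ elsewhere. The cost is $2n-|U|$. We write $\mathbb P(U)$ for the risk of this dispatch under $\mathbb P$. Let $N_i$ be the number of samples equal to $-\mathbf e_i$, and let $N(U)=\sum_{i\in U}N_i$.

### B. Improving on the relative entropy cost

**Theorem 4.** *Let $0<\epsilon<1/2$ and $\kappa'_\epsilon=1+\frac1{20(1-\epsilon)}$. There are arbitrarily small $r>0$, each with a constant $c>0$, for which the following holds. For all large $S$, there are a star network with $n=\Theta(S)$, a distribution $\mathbb P_0$ and a deterministic $r$-reliable rule such that*
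$$\mathbb P_0^S\big[g(\hat X)\le J(a_{r/\kappa'_\epsilon})-cn\big]\to1\qquad(S\to\infty).$$

The rule thus saves a fixed fraction of the total cost, even against a radius smaller than $r$. It has an integer parameter $\tau$. Set
$$\theta=3\sqrt{2/\tau},\qquad c_1=1-\theta(1-\epsilon),\qquad c_0=1+\theta\epsilon,\qquad \omega(j)=e^{-(j-\tau)^2/(2\tau)}.$$
The rule computes $U=\{i\in[n]:N_i\le\tau\}$ and the score
$$\Gamma=N(U)\log c_1+(S-N(U))\log c_0+\sum_{i=1}^n\log\frac{\omega(N_i)}{0.48}. \tag{3}$$
It leaves $U$ uncovered if $\Gamma\ge rS+\log(e\sqrt S)$, and covers every leaf otherwise.

The first two terms of (3) depend only on the number of violated samples, as the DRO constraint does. The last term uses the spread of the counts across the leaves, and it supplies the gain.

### C. Attaining the largest possible risk

**Theorem 5.** *Let $0<r<\bar r$ and $0<\alpha<\alpha_r$. On the star network, leave each leaf with $N_i=0$ uncovered independently with probability $\alpha$, and cover all other leaves. This rule is $r$-reliable for all large $S$, uniformly in $n$. If $\mathbb P_0$ is uniform on $\{-\mathbf e_i\}_{i\in[n]}$ and $n/S\to\infty$, its risk tends to $\alpha$ in probability.*

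Hence the threshold $\alpha_r$ is sharp.

This example also shows that the ball in Corollary 2 must be centered at the empirical distribution. A ball of radius $\rho$ centered at this $\mathbb P_0$ gives cost at least $(2-a_\rho)n$. The rule of Theorem 5 is cheaper whenever $\rho>\mathrm{kl}(\alpha,\epsilon)$. Since $\mathrm{kl}(\alpha_r,\epsilon)=O(r^2)$, no radius proportional to $r$ would give a lower bound for all small $r$.

## IV. Numerical Illustration

Table II evaluates the limiting quantities for $\epsilon=0.1$. Let $a_r^*$ solve $R(a_r^*)=r$. By Theorem 1, as $S\to\infty$, no $r$-reliable rule is cheaper than the program that discards any fixed fraction above $a_r^*$.

**Table II. Limiting fractions for $\epsilon=10\%$**

| $r$ | discarded in [1], $a_r$ | limit from Theorem 1, $a_r^*$ | largest true risk, $\alpha_r$ |
|:-:|:-:|:-:|:-:|
| 0.001 | 8.7% | 9.1% | 9.9% |
| 0.01 | 6.0% | 7.1% | 9.1% |
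| 0.05 | 2.1% | 4.0% | 5.4% |

As $r\to0$, the ratio $(\epsilon-a_r^*)/(\epsilon-a_r)$ tends to $1/\sqrt2$. In this limit, every reliable method pays for at least 70% of the empirical margin of [1]. The constants in (2) are not optimized, and they require more than the few hundred samples used in the experiments of [1].

## V. Conclusion

For $\epsilon<1/2$ and $r<\bar r$, we have limited the possible improvement on the relative entropy method in two senses.

1. **Cost.** The best factor in Corollary 2 lies between $\kappa'_\epsilon$ and $\kappa_\epsilon$. For $\epsilon\le0.1$, it is between $1.05$ and $2.01$. Its exact value remains open.
2. **Risk.** Over all problems, the asymptotically largest risk at which an $r$-reliable rule can operate is exactly $1-(1-\epsilon)e^r$.

## References

[1] E. Brock, H. Zhang, J. Lavaei, and S. Sojoudi, "Distributionally robust joint chance-constrained optimal power flow using relative entropy," arXiv:2501.03543, 2025.

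[2] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: Distributionally robust optimization is optimal," *Management Science*, vol. 67, pp. 3387–3402, 2021.

[3] A. Bennouna and B. P. G. Van Parys, "Learning and decision-making with data: Optimal formulations and phase transitions," arXiv:2109.06911.

[4] Z. Liu, B. P. G. Van Parys, and H. Lam, "Smoothed $f$-divergence distributionally robust optimization," arXiv:2306.14041.

[5] B. P. G. Van Parys and B. Zwart, "Robust mean estimation for optimization: The impact of heavy tails," arXiv:2503.21421.

[6] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, pp. 674–699, 2008.

[7] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, pp. 257–280, 2011.

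[8] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351.

[9] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," arXiv:1811.11530.

[10] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," arXiv:2109.00709.

[11] T. Kailath, "The innovations approach to detection and estimation theory," *Proc. IEEE*, vol. 58, pp. 680–695, 1970.

[12] F. Augeri, "A transportation approach to the mean-field approximation," *Probab. Theory Related Fields*, vol. 180, 2021.

[13] J. Liu, "Simple and sharp generalization bounds via lifting," arXiv:2508.18682.

[14] S. S. Wilks, "Determination of sample sizes for setting tolerance limits," *Ann. Math. Statist.*, vol. 12, pp. 91–96, 1941.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

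[16] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge University Press, 2005.

## Appendix

### A. Proofs for Section II

Write $Q=\mathbb P_0$. We use three standard facts [15].

- **(F1)** If a function $Z$ of $S$ independent variables changes by at most $1$ when one variable changes, then $\mathrm{Var}\,Z\le S/4$ and $\Pr[Z\ge\mathbb EZ+t]\le e^{-2t^2/S}$ for $t>0$.
- **(F2)** For probability measures $L,L'$ and bounded $f$, we have $\mathbb E_Lf\le I(L,L')+\log\mathbb E_{L'}e^f$.
- **(F3)** For any event $E$, we have $I(L,L')\ge L(E)\log\frac1{L'(E)}-\log2$.

For a nonempty Borel set $\mathcal F\subset\mathbb R^d$, let
$$Z_{\mathcal F}(\xi^1,\dots,\xi^S)=\min_{x\in\mathcal F}\#\{j:\xi^j\in A_x\}.$$
Its sublevel sets are projections of Borel sets, so it is universally measurable. It satisfies the hypothesis of (F1).

**Lemma 6.** *Let $0<a<\epsilon$ and $\delta>0$. Suppose that an $r$-reliable rule has $p:=Q^S[\hat X\in\mathcal F]>0$, and that $\mathbb E_{Q^S}Z_{\mathcal F}\ge(a+\delta)S$. Then*
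$$\Big(1-\frac{13}{\delta^2S}\Big)rS\le SR(a)+2\log\frac1p+\log2.$$

*Proof.* Let $(\boldsymbol\xi,X)$ be the samples and the decision under $Q^S$, conditioned on $X\in\mathcal F$. Put
$$A_x^1=A_x,\quad A_x^0=\Xi\setminus A_x,\quad \epsilon_1=\epsilon,\quad\epsilon_0=1-\epsilon,\quad c_1=\frac a\epsilon,\quad c_0=\frac{1-a}{1-\epsilon}.$$
Note that $c_1<1<c_0$. Take a large integer $T$ and set $\eta=S/T$. Below, $o(1)$ refers to $T\to\infty$ with everything else fixed. Add a blank symbol $*$ to $\Xi$. Let $Q_\eta$ be the distribution that equals $\eta Q$ on $\Xi$ and gives mass $1-\eta$ to $*$.

**Step 1: auxiliary observations.** We construct $Y=(Y_1,\dots,Y_T)$ and finite measures $M_1,\dots,M_T$ on $\Xi$ recursively. Let $\mu_t$ be the conditional law of $X$ given $Y_1,\dots,Y_{t-1}$. For $i\in\{0,1\}$, define
$$C^i_t(x)=\eta\sum_{u\le t}M_u(A^i_x),\qquad s^i_t(x)=\mathbf 1\{C^i_{t-1}(x)\le\epsilon_iS\},$$
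$$w_t(x,z)=1+(c_i-1)s_t^i(x)\quad\text{for }z\in A_x^i,\qquad \bar w_t(z)=\int w_t(x,z)\,\mu_t(dx),$$
$$M_t(dz)=\frac{Q(dz)}{\bar w_t(z)},\qquad K_{t,x}(dz)=w_t(x,z)\,M_t(dz).$$
Given $\boldsymbol\xi$, $X$ and the past, draw $Y_t$ according to $\eta K_{t,X}$ on $\Xi$, with the remaining mass at $*$. This is possible for large $T$, because $c_1\le w_t,\bar w_t\le c_0$.

When $X=x$, the density of this law with respect to $Q_\eta$ is
$$\ell_t(x,z)=\frac{w_t(x,z)}{\bar w_t(z)}\quad(z\in\Xi),\qquad \ell_t(x,*)=\frac{1-\eta K_{t,x}(\Xi)}{1-\eta}.$$
For every $y$ we have $\int\ell_t(x,y)\,\mu_t(dx)=1$. Hence $\mu_{t+1}(dx)=\ell_t(x,Y_t)\mu_t(dx)$, and **the $Y_t$ are independent with law $Q_\eta$**.

The definition of $s^i_t$ gives, for every $x$,
$$\eta\sum_t s^i_t(x)M_t(A_x^i)\le\epsilon_iS+\eta/c_1. \tag{4}$$
The left side of (4) exceeds $\epsilon_iS$ whenever $C_T^i(x)>\epsilon_iS$.

Finally, let $M=T^{-1}\sum_tM_t$ and $P_Y=M/M(\Xi)$. The distribution $P_Y$ depends only on $Y$, and
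$$P_Y(A_X)=\frac{C^1_T(X)}{C_T^1(X)+C_T^0(X)}. \tag{5}$$

**Step 2: the decision is unsafe under $P_Y$.** Let $N^i=\#\{t:Y_t\in A_X^i\}$ and $N=N^0+N^1$. Then $N$ is binomial with mean $S$ and variance at most $S$.

List the non-blank $Y_t$ in order, and continue the list with fresh samples from $Q$. The first $S$ entries have law $Q^S$. Let $Z'$ be the value of $Z_{\mathcal F}$ on them. Since $X\in\mathcal F$,
$$N^1\ge Z'-(S-N)_+,\qquad N^0\le S-Z'+(N-S)_+.$$
Put $W=|Z'-\mathbb EZ'|+|N-S|$. By (F1), $\|W\|_{L^2}\le\frac32\sqrt S$. Moreover,
$$N^1\ge(a+\delta)S-W,\qquad N^0\le(1-a-\delta)S+W. \tag{6}$$

Next consider
$$D^i=\sum_t s_t^i(X)\big[\mathbf 1\{Y_t\in A^i_X\}-\eta c_iM_t(A^i_X)\big].$$
The summands are martingale differences for the filtration generated by $X$ and the observations. By (4),
$$\mathbb E(D^i)^2\le c_i\epsilon_iS+o(1)\le S$$
for large $T$. There are two bad events.

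- If $C_T^1(X)\le\epsilon S$, then every $s^1_t(X)$ equals $1$, so $N^1\le D^1+aS$. By (6), $|D^1|+W\ge\delta S$.
- If $C^0_T(X)>(1-\epsilon)S$, then $N^0\ge D^0+(1-a)S$. By (6), $|D^0|+W\ge\delta S$.

By Chebyshev's inequality, each has probability at most $(5/2)^2/(\delta^2S)$. If neither occurs, (5) exceeds $\epsilon$. Thus the event $E=\{P_Y(A_X)>\epsilon\}$ satisfies
$$\Pr[E]\ge1-\frac{13}{\delta^2S}. \tag{7}$$

**Step 3: the information cost.** Define
$$H=\mathbb E\sum_t\log\ell_t(X,Y_t),\qquad B(Y)=\log\int\frac{dQ}{dP_Y}\,dQ.$$
We claim that
$$2H+S\,\mathbb EB(Y)\le SR(a)+o(1). \tag{8}$$

Let $\psi(u)=u\log u-u+1$. The $t$-th term of $H$ equals $\mathbb E\iint\psi(\ell_t)\,dQ_\eta\,d\mu_t$. The blank symbol contributes $O(\eta^2)$, uniformly in $t$, since $\ell_t(x,*)=1+O(\eta)$. For $z\in\Xi$,
$$\int\psi(w_t/\bar w_t)\,d\mu_t=\frac1{\bar w_t}\Big[\int\psi(w_t)\,d\mu_t-\psi(\bar w_t)\Big].$$
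Therefore
$$H=\eta\sum_t\mathbb E\int\Big[\int\psi(w_t)\,d\mu_t-\psi(\bar w_t)\Big]dM_t+o(1). \tag{9}$$

Let $\rho=dM/dQ=T^{-1}\sum_t1/\bar w_t$. Using $\log u\le u-1$ and the convexity of $u+1/u$, we get
$$B(Y)=\log\int\rho\,dQ+\log\int\frac{dQ}\rho\le\int\Big(\rho+\frac1\rho-2\Big)dQ\le\frac1T\sum_t\int(\bar w_t-1)^2\,dM_t. \tag{10}$$

Put $\chi(u)=(u-1)^2-2\psi(u)$. Then $\chi(1)=\chi'(1)=0$ and $\chi''(u)=2-2/u$. So $\chi\le0$ on $(0,1]$, and $\chi$ is increasing and convex on $[1,\infty)$. Its positive part $\chi_+$ is therefore convex, which gives $\chi(\bar w_t)\le\int\chi_+(w_t)\,d\mu_t$. Combining this with (9) and (10),
$$2H+S\,\mathbb EB(Y)\le\eta\sum_t\mathbb E\int(2\psi+\chi_+)\big(w_t(X,z)\big)\,M_t(dz)+o(1).$$
The function $2\psi+\chi_+$ takes the values $2\psi(c_1)$, $0$ and $(c_0-1)^2$ at $c_1$, $1$ and $c_0$. By (4), the right side is at most
$$S\big[2\epsilon\psi(c_1)+(1-\epsilon)(c_0-1)^2\big]+o(1)=SR(a)+o(1).$$
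This proves (8).

**Step 4: change of measure.** Let $L_1$ be the law of $(\boldsymbol\xi,X,Y)$ constructed above. We define two further laws. In both, $Y\sim Q_\eta^T$, and $X$ is the unconditioned output of the rule on $\boldsymbol\xi$.

- Under $L_0$, the samples have law $Q^S$ and are independent of $Y$.
- Under $L_2$, the samples have law $P_Y^S$ given $Y$.

We have $dL_1/dL_0=p^{-1}\mathbf 1\{X\in\mathcal F\}\prod_t\ell_t(X,Y_t)$, so $I(L_1,L_0)=\log(1/p)+H$. Also $dL_0/dL_2=e^G$, where
$$G=\sum_{j=1}^S\log\frac{dQ}{dP_Y}(\xi^j)$$
is bounded. Since $\mathbb E_{L_0}e^{G-SB(Y)}=1$, (F2) gives $\mathbb E_{L_1}G\le I(L_1,L_0)+S\,\mathbb EB(Y)$. Hence, by (8),
$$I(L_1,L_2)=I(L_1,L_0)+\mathbb E_{L_1}G\le SR(a)+2\log\frac1p+o(1).$$
Applying (1) to each $P_Y$ gives $L_2(E)\le e^{-rS}$. Now use (F3) and (7), and let $T\to\infty$. ∎

#### 1) Proof of Theorem 1

Let $\gamma=e^{-2\delta^2S}$. Let $v$ be the smallest number with $Q^S[g(\hat X)\le v]\ge\gamma$. Then $Q^S[g(\hat X)<v]\le\gamma$.

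Take $\mathcal F=\{x:g(x)\le v\}$. Condition (2) forces $\delta^2S>13$, so
$$2\log(1/\gamma)+\log2<5\delta^2S.$$
If $\mathbb EZ_{\mathcal F}\ge(a+\delta)S$, then Lemma 6 would contradict (2). Hence $\mathbb EZ_{\mathcal F}<(a+\delta)S$.

The event $J(a+2\delta)>v$ implies $Z_{\mathcal F}>(a+2\delta)S$, so by (F1) it has probability at most $\gamma$. Thus $J(a+2\delta)\le v\le g(\hat X)$ with probability at least $1-2\gamma$. ∎

#### 2) Proof of Corollary 2

Write $\Delta=\epsilon-a$. For $y\ge0$ we have $\chi''(1+y)\le2y$, so $\chi(1+y)\le y^3/3$. Therefore
$$R(a)-2\,\mathrm{kl}(a,\epsilon)=(1-\epsilon)\,\chi\Big(1+\frac\Delta{1-\epsilon}\Big)\le\frac{\Delta^3}{3(1-\epsilon)^2}.$$
Since $\epsilon\le1/2$,
$$\mathrm{kl}(a,\epsilon)=\int_a^\epsilon\frac{t-a}{t(1-t)}\,dt\ge\frac{\Delta^2}{2\epsilon(1-\epsilon)}.$$
Together these give
$$R(a)\le\Big(\kappa_\epsilon-\frac{2\epsilon a}{3(1-\epsilon)}\Big)\mathrm{kl}(a,\epsilon). \tag{11}$$

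The function $q(t)=\mathrm{kl}(t,\epsilon)/(\epsilon-t)^2$ extends to a positive continuous function on $[0,\epsilon]$. Let $b=a_{r/\kappa_\epsilon}$ and $b_0=a_{\bar r/\kappa_\epsilon}$, so that $b>b_0>0$. For $0<\sigma<b_0/(2\epsilon)$, take $\delta=\sigma(\epsilon-b)/2$ and $a=b-2\delta$. Then $a\ge b_0/2$, and
$$\mathrm{kl}(a,\epsilon)=(1+\sigma)^2\,\frac{q(a)}{q(b)}\,\frac r{\kappa_\epsilon},\qquad\delta^2=\frac{\sigma^2r}{4\kappa_\epsilon q(b)}.$$
By (11) and the uniform continuity of $q$, we can fix $\sigma$, depending only on $\epsilon$, such that $R(a)+5\delta^2\le(1-\sigma)r$.

Theorem 1 then applies whenever $\delta^2S\ge13/\sigma$. The ratio $\delta^2/r$ is bounded below by a positive constant depending only on $\epsilon$, so the claimed bound follows in this case. In the remaining case, $rS$ is bounded by a constant depending only on $\epsilon$. The claim is then trivial once $c_\epsilon$ is small enough. ∎

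#### 3) Proof of Theorem 3

We use the standard device of adding an atom that the samples may miss. Take $0<\sigma<(1-\epsilon)/(1-\alpha)$. For $z\in\Xi$, let $P_z$ be $\sigma Q$ plus an atom of mass $1-\sigma$ at $z$.

If $Q(A_x)\ge\alpha$ and $z\in A_x$, then $P_z(A_x)\ge1-\sigma(1-\alpha)>\epsilon$. Since $P_z^S\ge\sigma^SQ^S$, condition (1) gives
$$e^{-rS}\ge\sigma^S\,Q^S\big[Q(A_{\hat X})\ge\alpha,\ z\in A_{\hat X}\big].$$
Integrating over $z\sim Q$ yields $e^{-rS}\ge\sigma^S\alpha\,Q^S[Q(A_{\hat X})\ge\alpha]$. Now let $\sigma$ increase to $(1-\epsilon)/(1-\alpha)$. ∎

### B. Proofs for Section III

We verify reliability by Poissonization [16]. Fix $\mathbb P$, and put $\lambda_0=S\,\mathbb P(\{0\})$ and $\lambda_i=S\,\mathbb P(\{-\mathbf e_i\})$. Let $N_0,\dots,N_n$ be independent Poisson variables with these means. Conditioned on $\sum_iN_i=S$, they have the law of the sample counts. This event has probability $e^{-S}S^S/S!\ge1/(e\sqrt S)$. Markov's inequality gives the following test.

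**(P)** Let $V_0,\dots,V_n\ge0$ be independent with means at most $1$. Suppose that $\prod_iV_i\ge e^\Lambda$ whenever $\sum_iN_i=S$ and the chosen dispatch has risk above $\epsilon$. Then $\mathbb P^S[\mathbb P(A_{\hat X})>\epsilon]\le e\sqrt S\,e^{-\Lambda}$.

In the next lemma and in the proof of Theorem 4, the symbols $\theta,c_0,c_1,\omega$ are those of Section III-B.

**Lemma 7.** *Let $\Pi_\lambda$ denote a Poisson variable with mean $\lambda$. For all large $\tau$ and all $\lambda\ge0$,*
$$\mathbb E\big[\omega(\Pi_{c_1\lambda})\mathbf 1\{\Pi_{c_1\lambda}\le\tau\}\big]+\mathbb E\big[\omega(\Pi_{c_0\lambda})\mathbf 1\{\Pi_{c_0\lambda}>\tau\}\big]\le0.48. \tag{12}$$

*Proof.* Otherwise there is a sequence of counterexamples with $\tau\to\infty$ and $(c_0\lambda-\tau)/\sqrt{2\tau}\to t\in[-\infty,\infty]$. Along it, $(c_1\lambda-\tau)/\sqrt{2\tau}\to t-3$. If $t$ is infinite, both expectations tend to $0$ by Chebyshev's inequality.

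If $t$ is finite, the central limit theorem and a Gaussian integral show that the left side of (12) tends to $F(t)/\sqrt2$, where
$$F(t)=f(t)+f(3-t),\qquad f(t)=e^{-t^2/2}\Phi(t),$$
and $\Phi$ is the standard normal distribution function. Since $0.676<0.48\sqrt2$, it suffices to show $F\le0.676$.

By symmetry, assume $t\le3/2$. For $t\le0$, we have $F(t)\le\frac12+e^{-9/2}<0.52$. For the remaining range, note that
$$f''(t)=e^{-t^2/2}\big[(t^2-1)\Phi(t)-3t\Phi'(t)\big]$$
is at least $-1.6$ for $t\ge0$, and is positive for $t\ge3/2$. Thus $F''\ge-1.6$ on $[0,3/2]$. At $t=0,\frac14,\dots,\frac32$, the values of $F$ are at most
$$0.512,\quad 0.604,\quad 0.654,\quad 0.663,\quad 0.643,\quad 0.618,\quad 0.606.$$
Between these points, $F$ exceeds its linear interpolant by at most $1.6\cdot(1/4)^2/8=0.0125$. Hence $F\le0.676$. ∎

#### 1) Proof of Theorem 4

*Reliability.* Take $\tau$ large enough that $c_1>0$ and (12) holds. Put $\beta_i=c_1$ for $i\in U$, and $\beta_i=c_0$ for all other $i\in\{0,\dots,n\}$. Define
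$$V_0=e^{(1-c_0)\lambda_0}c_0^{N_0},\qquad V_i=e^{(1-\beta_i)\lambda_i}\beta_i^{N_i}\,\frac{\omega(N_i)}{0.48}\quad(i\in[n]).$$
Each $V_i$ depends only on $N_i$. The factor $e^{(1-\beta)\lambda}\beta^j$ is the likelihood ratio of $\Pi_{\beta\lambda}$ to $\Pi_\lambda$ at $j$. Hence $\mathbb EV_0=1$, and $\mathbb EV_i\le1$ by Lemma 7.

When $\sum_iN_i=S$,
$$\prod_iV_i=\exp\big[\theta S(\mathbb P(U)-\epsilon)+\Gamma\big].$$
The rule can fail only if $\mathbb P(U)>\epsilon$ and $\Gamma\ge rS+\log(e\sqrt S)$. By (P), it is $r$-reliable.

*Cost.* Let $a=\epsilon c_1$, so that $c_0=(1-a)/(1-\epsilon)$. Let $\pi_\tau=\Pr[\Pi_\tau\le\tau-1]$, which tends to $1/2$. Choose
$$n=\Big\lceil\frac{aS}{\tau\pi_\tau}\Big\rceil,\qquad\mathbb P_0(\{-\mathbf e_i\})=\frac\tau S,$$
and put the remaining mass at $0$. Since $\epsilon<1/2$, we have $a/\pi_\tau<1$ for large $\tau$. So $\mathbb P_0$ is a distribution for large $S$.

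Fix $\tau$ and let $S\to\infty$. Each pair of leaf counts converges, with all moments, to two independent copies of $\Pi_\tau$. By Chebyshev's inequality, in probability,
$$\frac{N(U)}n\to\tau\pi_\tau,\qquad\frac1n\sum_{i=1}^n\log\omega(N_i)\to-\frac12.$$
Consequently $N(U)/S\to a$, and
$$\frac\Gamma S\to r^*:=\mathrm{kl}(a,\epsilon)+\frac{a\nu}{\tau\pi_\tau},\qquad\text{where }\nu=\log\frac1{0.48}-\frac12>0.23.$$
As $\tau\to\infty$, we have $\tau\,\mathrm{kl}(a,\epsilon)\to9\epsilon(1-\epsilon)$. Hence $r^*\to0$ and
$$\frac{r^*}{\mathrm{kl}(a,\epsilon)}\to1+\frac{2\nu}{9(1-\epsilon)}>\kappa'_\epsilon.$$

Fix a large $\tau$, and choose $r$ with $\kappa'_\epsilon\,\mathrm{kl}(a,\epsilon)<r<r^*$. The rule then leaves $U$ uncovered with probability tending to $1$. Also $b:=a_{r/\kappa'_\epsilon}<a$.

Let $x$ be feasible for $J(b)$, and put $U'=\{i:x_i<1\}$. Then $N(U')\le bS$ and $g(x)\ge2n-|U'|$. The set $U$ minimizes $N(\cdot)-\tau|\cdot|$ over subsets of $[n]$, so
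$$g(x)-(2n-|U|)\ge|U|-|U'|\ge\frac{N(U)-bS}\tau.$$
With probability tending to $1$, the right side is at least $(a-b)S/(2\tau)$. This is at least $cn$ for a constant $c>0$. ∎

#### 2) Proof of Theorem 5

Let $u_i$ indicate that leaf $i$ is uncovered, and put $u_0=0$. Set $z=(1-\alpha)/(1-\epsilon)$ and
$$y_i=e^{-\lambda_i/(1-\epsilon)},\qquad V_i=y_i^{\,\epsilon-u_i}z^{N_i}.$$
A direct calculation gives $\mathbb E[y_i^\epsilon z^{N_i}]=y_i^\alpha$, so $\mathbb EV_0\le1$. For $i\ge1$, the event $u_i=1$ has probability $\alpha y_i^{1-\epsilon}$ and forces $N_i=0$. Hence
$$\mathbb EV_i=y_i^\alpha+\alpha(1-y_i)\le1,$$
by the concavity of $y^\alpha$.

If $\sum_iN_i=S$ and the risk exceeds $\epsilon$, then $\sum_i\lambda_i(u_i-\epsilon)>0$, so $\prod_iV_i\ge z^S$. By (P), the failure probability is at most $e\sqrt S\,z^{-S}$. Since $\alpha<\alpha_r$ means $z>e^r$, this is at most $e^{-rS}$ for all large $S$, uniformly in $n$.

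Under the uniform distribution, the risk is $n^{-1}\sum_iu_i$. Between $n-S$ and $n$ leaves have $N_i=0$. When $n/S\to\infty$, the risk therefore tends to $\alpha$ in probability. ∎
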